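# Polynomial Threshold Functions for Functions of Halfspaces with a Margin: A Square Root Law in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a Boolean function of halfspaces over $\mathbf R^k$ and let the margin $\rho$ tend to zero. We show that the least degree of a polynomial threshold function for it is $\sqrt R\,\ln(1/\rho)$, up to a factor polynomial in $k$. Here $R$ counts the codimension-two creases of the decision boundary, and no general position assumption is made. In particular, every three-dimensional polytope with $t$ facets has degree $\Theta(\sqrt t\log(1/\rho))$. In each fixed higher dimension the worst case is $\Theta(t\log(1/\rho))$, both for intersections and for arbitrary functions of $t$ halfspaces.

## 1 Introduction

Minsky and Papert [15] discovered that bounded degree does not suffice to represent an intersection of two halfspaces as a polynomial threshold function (PTF). A margin makes the problem quantitative. Using the rational functions of Newman [16] and Beigel, Reingold and Spielman [4], Klivans and Servedio [12] proved that an intersection of $t$ halfspaces with margin $\rho$ has a PTF of degree $O(t\log t\log\frac1\rho)$. For an arbitrary function of $t$ halfspaces they obtained $O(t^2\log\frac1\rho)$. The factor $\log\frac1\rho$ is necessary already for $t=2$ [20].

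These constructions pay $\log\frac1\rho$ for each halfspace. Yet a parity of $t$ halfspaces has degree at most $t$ at every margin, so the halfspaces cannot be the real source of the cost. We ask what is: *for a given concept, which geometric feature determines the coefficient of $\log\frac1\rho$?*

**Our results: the degree is governed by the creases.** Informally, a *crease* is a place of codimension two where a flat piece of the decision boundary ends. A convex polytope has two creases for each ridge (face of codimension two), and a parity has none. For every function $c$ of halfspaces over $\mathbf R^k$ with $R\ge1$ creases, all visible in the unit ball, we prove that as $\rho\to0$ the least degree satisfies

$$\Big(\frac1\pi-o(1)\Big)\sqrt R\,\ln\frac1\rho\;\le\;\deg(c,\rho)\;\le\;O(k^2\log k)\,\sqrt R\,\ln\frac1\rho .$$

The gap between the two sides depends only on the dimension, and some polynomial dependence on $k$ is unavoidable. Table 1 lists consequences. The jump between dimensions three and four occurs because every two facets of a four-dimensional polytope can be adjacent.

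| Concepts | Klivans and Servedio [12] | This paper |
|---|---|---|
| a given $c$ with $R$ creases, fixed $k$ | — | $\Theta(\sqrt R)$ |
| $h_1\wedge\dots\wedge h_t$, $k=3$ | $O(t\log t)$ | $\Theta(\sqrt t)$ |
| $h_1\wedge\dots\wedge h_t$, fixed $k\ge4$ | $O(t\log t)$ | $\Theta(t)$ |
| $f(h_1,\dots,h_t)$, fixed $k\ge2$ | $O(t^2)$ | $\Theta(t)$ |
| $f(h_1,\dots,h_t)$, any $k\ge 2$ | $O(t^2)$ | $O(t\log k)$ |

**Table 1.** The coefficient of $\log\frac1\rho$ in the PTF degree. The last four rows are worst cases. Our bounds are asymptotic as $\rho\to0$, whereas those of [12] hold for every $\rho$.

**Our Approach.** There are three steps. The first two give the upper bound.

*Reweighting:* If no good PTF exists, there is a distribution under which the label is almost uncorrelated with all low-degree polynomials. We reweight it by an even power of a polynomial. A dimension count lets us do this so that, at every crease simultaneously, the logarithms of the two transverse coordinates have a small covariance determinant. The square root arises here.

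*Theta series:* Under such a distribution the label correlates with a truncated theta series, which is a contradiction. Only the $2\times2$ determinants need to be small. Individual variances may be large.

*Amoebas:* For the lower bound, each crease forces the complex zeros of a PTF to cover a region of area about $\frac12\ln^2\frac1\rho$ in logarithmic coordinates. We add the contributions of all creases in a single Bézout-type inequality.

**Comparison with Previous Work.** The closest upper bounds are those of [12]. Their $t^2$ can be lowered to $t\log t$ by using the same rational functions with error $O(1/t)$, but that method still charges each halfspace separately. For two halfspaces, O'Donnell and Servedio [17] proved a nearly logarithmic lower bound and Sherstov [20] proved a logarithmic one. Composition theorems [17, 21] give lower bounds that grow with $t$, but they use disjoint variables, so the dimension grows as well. Exact descriptions of polytopes by several polynomial inequalities are studied in [10]. Recent learning algorithms [1, 19] use other hypotheses and do not determine PTF degree.

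Reweighting by squares is a familiar tool for pseudo-distributions [3], and our dimension count is modelled on Hilbert function estimates such as [6]. The local part of the lower bound rests on an inequality of Passare and Rullgård [18]. Its global part adapts Demailly's idea [8] of attenuating singularities by adjoining derivatives.

## 2 Preliminaries

### 2.1 Concepts, Margins and Creases

Let $k\ge2$, and let $\ell_1,\dots,\ell_t$ be affine forms on $\mathbf R^k$ with distinct zero hyperplanes $H_1,\dots,H_t$. We scale them so that $|\ell_i|\le1$ on the ball of radius 3. Our concept is $c=f(\operatorname{sign}\ell_1,\dots,\operatorname{sign}\ell_t)$ for an arbitrary $f:\{\pm1\}^t\to\{\pm1\}$.

Let $X_\rho$ be the set of $z$ in the unit ball such that $c$ is constant on the open ball of radius $\rho$ around $z$. We write $\deg(c,\rho)$ for the least degree of a polynomial $p$ with $cp>0$ on $X_\rho$. As in [12], $\|p\|$ is the Euclidean norm of the coefficients, and the *PTF margin* is $\inf_{X_\rho}|p|/\|p\|$.

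One could instead keep only the points at distance at least $\rho$ from every $H_i$ (see [9] for related distinctions). Our upper bound is for the larger set and our lower bound uses only the smaller one, so the results hold for both.

Let $\Phi=H_i\cap H_j$ be a flat of codimension two. A point of $\Phi$ is *ordinary* if every $H_l$ through it contains $\Phi$.

**Definition 1.** *The pair $\chi=(\Phi,H_j)$ is a* crease *if there is an ordinary point of $\Phi$ near which $c$ changes across exactly one of the two halves of $H_j\setminus\Phi$. Such a point is a* witness. *The crease is* visible *if it has a witness in the open unit ball.*

Let $R\le t(t-1)$ be the number of creases. All of them are visible if the halfspaces are origin-centered, or if $c$ is a polytope inside the open ball. If $R=0$, then $c$ changes across almost all or almost none of each $H_j$. In that case it is a signed parity off the hyperplanes, and we set this case aside.

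For each crease we fix one $i\ne j$ with $\Phi\subset H_i$, and call $x=\ell_i$, $y=\ell_j$ its *coordinates*. Near a witness, in the wedge $0<|y|\ll|x|$, the label depends only on the signs of $x$ and $y$. Its four values there have product $-1$.

We identify quadratic forms with symmetric matrices and write $\Delta_{ij}(J)=J_{ii}J_{jj}-J_{ij}^2$. For a crease with indices $i,j$ we put $\Delta_\chi=\Delta_{ij}$. In the proofs, $L$ is an integer tending to infinity, and implied constants may depend on everything except $L$.

### 2.2 Convex Functions

We use the following standard facts (see e.g. [13]). At almost every point, a convex function has a second-order Taylor expansion and a differentiable subgradient; we then call it *twice differentiable*. By Lebesgue density, a function that is differentiable almost everywhere has derivative zero almost everywhere on its zero set.

For convex $U$ on $\mathbf R^2$, the Monge–Ampère measure is $\mathrm{MA}(U)(E)=\operatorname{area}(\partial U(E))$. It dominates $\det D^2U\,dw$, and it is weakly continuous under locally uniform convergence of $U$.

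### 2.3 Rate Functions

The following compactness principle from large deviations is proved in Appendix A.

**Fact 1.** *Let $\mu_L$ be measures of mass at most $e^{O(L^2)}$ on a compact cube. Along a subsequence there is an upper semicontinuous* rate function *$h$, with values in $[-\infty,\infty)$, such that*

$$h(\xi)=\inf_{W}\liminf L^{-2}\ln\mu_L(W)=\inf_{W}\limsup L^{-2}\ln\mu_L(W),$$

*where $W$ ranges over neighborhoods of $\xi$. For closed $Z$ and continuous $\varphi$,*

$$\limsup L^{-2}\ln\int_Z e^{L^2\varphi}\,d\mu_L\le\max_Z(h+\varphi).$$

## 3 Reweighting a Hard Distribution

Fix $\kappa>0$ and let $Y_L=\{z:\|z\|\le2,\ |\ell_i(z)|\ge2e^{-L}\text{ for all }i\}$. Throughout Sections 3 and 4 we suppose that, for infinitely many $L$, there are probability measures $\nu_L$ on $Y_L$ with

$$\Big|\int cq\,d\nu_L\Big|\le e^{-\omega(L^2)}\|q\|\qquad\text{for all }q\text{ of degree at most }\kappa L. \tag{1}$$

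Replace $\nu_L$ by its convolution with the uniform distribution on a ball of radius $e^{-L}$. These translations change no label, and they change $\|q\|$ by a factor $e^{O(L)}$, so (1) persists. On the new support the *scale vector*

$$\Lambda(z)=-L^{-1}\big(\ln|\ell_1(z)|,\dots,\ln|\ell_t(z)|\big)$$

lies in $[0,1]^t$.

Put $\epsilon=\kappa/(3t)$ and $n=2\lfloor\epsilon L/2\rfloor$. Let $\mathbf F\subset\mathbf R$ be a countable field containing the coefficients of the $\ell_i$. Passing to a diagonal subsequence, we may assume that for each $s\in\mathbf F[z]$ the image of $s^n\nu_L$ under $\Lambda$ has a rate function $h_s$. Since factors $e^{O(L)}$ do not affect rate functions,

$$h_{\lambda s}=h_s\ \ (\lambda\ne0),\qquad h_{s+s'}\le\max(h_s,h_{s'}),\qquad h_{\ell_is}(\xi)=h_s(\xi)-\epsilon\xi_i. \tag{2}$$

If $s\ne0$, the average of $s^2$ over any ball of radius $e^{-L}$ is at least $e^{-O(L)}$, because translation preserves the top-degree part of $s$. By convexity $\int s^n d\nu_L\ge e^{-O(L^2)}$, so $h_s\not\equiv-\infty$. Hence

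$$\Gamma_s(\tau)=\max_\xi\big(h_s(\xi)-\tau\cdot\xi\big)$$

is a finite convex function on $\mathbf R^t$. Where it is differentiable, the maximizer is unique and equals $\xi_s(\tau)=-\nabla\Gamma_s(\tau)$. Let $J_s(\tau)$ be its Hessian.

Call $\tau$ *regular* if all $\Gamma_s$ with $s\ne0$ are twice differentiable at $\tau$ and the following hold.

- **(R1)** If $\Gamma_s(\tau)=\Gamma_{s'}(\tau)$, then $\xi_s(\tau)=\xi_{s'}(\tau)$.
- **(R2)** If coordinate $i$ of $\xi_s(\tau)$ is zero, then so is row $i$ of $J_s(\tau)$. If coordinates $i$ and $j$ are equal, then so are rows $i$ and $j$.

By Section 2.2 and countability, almost every $\tau$ is regular.

**Lemma 1.** *There are a nonzero $s\in\mathbf F[z]$ of degree at most $t$ and a regular $\tau\in(0,\epsilon)^t$ with $\sum_\chi\Delta_\chi(J_s(\tau))\le9k^2R/\kappa^2$.*

*Proof.* Let $V$ be the space of polynomials over $\mathbf F$ of degree at most $t$. Put $N=\dim V=\binom{t+k}k$ and $M=\binom{t+k-2}{k-2}$, so that $M/N\le k^2/t^2$.

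By (2), the sets $\{s\in V:\Gamma_s(\tau)\le\lambda\}$ form a chain of subspaces. A basis compatible with this chain is *adapted*: the value $\Gamma_s(\tau)$ of a linear combination is the largest value of a basis element occurring in it. Let $B(\tau)$ be the first adapted basis in a fixed enumeration of all bases. This choice is measurable.

Fix a crease with coordinates $x=\ell_i$, $y=\ell_j$. Fix all coordinates of $\tau$ except $\tau_i,\tau_j$, and temporarily write $\tau$ for this pair. We claim that

$$\int_{\text{regular }\tau\in(0,\epsilon)^2}\ \sum_{s\in B(\tau)}\Delta_{ij}(J_s(\tau))\,d\tau\le M. \tag{3}$$

Let $w_s(\tau)\in[0,1]^2$ consist of coordinates $i,j$ of $\xi_s(\tau)$. For each $s$, the integral of the Hessian determinant over a set is at most the area of the image of that set under $w_s$. So it suffices to show that, for almost every $w$, at most $M$ pairs $(\tau,s)$ occurring in (3) have $w_s(\tau)=w$.

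Define

$$g_s(w)=\max_{\xi:\,(\xi_i,\xi_j)=w}\Big(h_s(\xi)-\sum_{l\ne i,j}\tau_l\xi_l\Big),\qquad \bar g_s(w)=\inf_{\tau\in\mathbf R^2}\big(\Gamma_s(\tau)+\tau\cdot w\big).$$

The functions $g_s$ inherit the first two rules in (2). Multiplying $s$ by $x^{\alpha_1}y^{\alpha_2}$ subtracts $\epsilon\alpha\cdot w$ from both $g_s$ and $\bar g_s$. If $w_s(\tau)=w$, then

$$g_s(w)=\bar g_s(w)=\Gamma_s(\tau)+\tau\cdot w, \tag{4}$$

and $\tau$ is a supergradient of the concave function $\bar g_s$ at $w$. For almost every $w$, each of the countably many $\bar g_s$ that is finite at $w$ is differentiable there, and any two with the same finite value have the same gradient. Fix such a $w$.

Suppose that $M+1$ pairs $(\tau,s)$ have $w_s(\tau)=w$. Completing $x,y$ to a coordinate system shows that $V$ lies in a free $\mathbf F[x,y]$-module of rank $M$. So these pairs satisfy a nontrivial relation

$$\sum_{(\tau,s)}\sum_\alpha\lambda_{\tau,s,\alpha}\,x^{\alpha_1}y^{\alpha_2}s=0,\qquad\lambda_{\tau,s,\alpha}\in\mathbf F.$$

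Among its nonzero terms, consider those with the largest value of $g(w)=\bar g(w)$, and call this value $\gamma$. Their functions $\bar g$ have a common gradient $\tau-\epsilon\alpha$. Since $\tau\in(0,\epsilon)^2$, they have the same $\tau$ and the same $\alpha$.

Their sum is therefore $x^{\alpha_1}y^{\alpha_2}s'$, where $s'$ is a nontrivial combination of elements of $B(\tau)$. By (4), these elements share one value of $\Gamma$ at $\tau$. The basis is adapted, so $s'$ has that value too, and (R1) gives $w_{s'}(\tau)=w$. By (4) again, $x^{\alpha_1}y^{\alpha_2}s'$ has $g(w)=\gamma$. But it is the negative of the sum of the remaining terms, each of which has $g(w)<\gamma$. This contradicts (2) and proves (3).

Now integrate (3) over the other coordinates of $\tau$ and sum over creases. The average of $\sum_\chi\Delta_\chi(J_s(\tau))$ over $\tau\in(0,\epsilon)^t$ and $s\in B(\tau)$ is at most $RM/(N\epsilon^2)\le9k^2R/\kappa^2$. □

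In high dimensions the following simpler choice can be better.

**Lemma 2.** *For $s=1$ there is a regular $\tau\in(0,\epsilon)^t$ with $J_s(\tau)\preceq(18t/\kappa)I$.*

*Proof.* Let $A=3/\epsilon$, and let $\hat\tau$ maximize $\Gamma_1(\tau)-\frac A2\sum_i(\tau_i-2/A)^2$. In each coordinate $\Gamma_1$ is nonincreasing and 1-Lipschitz, so $\hat\tau\in[1/A,2/A]^t$. Subtracting $\frac A2\|\tau-\hat\tau\|^2$ makes the maximum strict.

Jensen's lemma [7, Lemma A.3] states that, in any neighborhood of a strict local maximum of a semiconvex function, the local maxima of its small linear perturbations form a set of positive measure. One of them is therefore regular and lies in $(0,\epsilon)^t$. At that point $J_1\preceq2AI$. □

## 4 Polynomial Threshold Functions at a Single Scale

### 4.1 Constructions based on Theta Series

For $F:\{\pm1\}^N\to\{\pm1\}$ and $m\in\mathbf Z^N$, let $\hat F(m)=\mathbf E_\sigma[F(\sigma)\sigma^m]$. For positive definite $Q$, put

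$$\Theta_{F,Q}(u)=\sum_{m\in\mathbf Z^N}\hat F(m)\,e^{-Q(m)/2}\,u^m.$$

Let $\theta=c_1/\ln^2k$, where $c_1$ is a small absolute constant. Call a positive semidefinite matrix *thin* if it vanishes outside a principal block of size at most $k$, and all its principal $2\times2$ minors are less than $\theta$.

**Lemma 3.** *If $J$ is thin, there are $Q\succ J$ and $c_0>0$ such that $F(\operatorname{sign}u)\,\Theta_{F,Q}(u)\ge c_0$ for every $F$ and every $u\in(\mathbf R\setminus\{0\})^N$.*

*Proof.* Let $\sigma=\operatorname{sign}u$. Replacing $F$ by $F(\sigma)F(\sigma\,\cdot)$, we may assume that $u$ is positive and $F(1,\dots,1)=1$. Define $\zeta$ by $Q\zeta=(\ln u_i)_i$. Completing the square and applying Poisson summation gives

$$\Theta_{F,Q}(u)=C_Q\,e^{Q(\zeta)/2}\;\mathbf E\big[F((-1)^v)\cos(\pi v\cdot\zeta)\big]. \tag{5}$$

Here $C_Q>0$, and $v\in\mathbf Z^N$ has probability proportional to $e^{-\pi^2Q^{-1}(v)/2}$. The expectation is continuous and periodic in $\zeta$, so we need only show that it is always positive.

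On the coordinates outside the block, take $Q$ to be a small multiple of the identity. As this multiple tends to zero, those coordinates of $v$ vanish with probability tending to one. It thus suffices to treat the block. So assume $N\le k$, and choose $Q\succ J$ with all $\Delta_{ij}(Q)<\theta$.

By Poisson summation, a shifted Gaussian sum over a lattice is at most the unshifted sum. As in [2], this gives $\mathbf E\,e^{a\cdot v}\le e^{Q(a)/(2\pi^2)}$, and in particular

$$\Pr[\,|a\cdot v|\ge b\,]\le2e^{-b^2/(2Q(a))}. \tag{6}$$

Let $\lambda$ be the least value of $Q^{-1}$ on nonzero integer vectors, attained at $v^0$.

*Case $\lambda<1$.* For $i<j$, the functional $a\cdot v=v^0_iv_j-v^0_jv_i$ is integer-valued. If $Q'$ is the principal submatrix on $\{i,j\}$, then

$$Q(a)=\det Q'\cdot Q'^{-1}(v^0_i,v^0_j)\le\theta\lambda.$$

So (6) gives $\Pr[v\notin\mathbf Zv^0]\le k^2e^{-1/(2\theta\lambda)}$.

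At $v=lv^0$ we have $F((-1)^v)=(\pm1)^l$. The quantity being averaged in (5) is then $\cos(\pi lb)$ for some real $b$. By one-dimensional Poisson summation, its expectation conditioned on $v\in\mathbf Zv^0$ is

$$\frac{\sum_le^{-(2l-b)^2/(2\lambda)}}{\sum_le^{-(2l)^2/(2\lambda)}}\ \ge\ \tfrac12e^{-1/(2\lambda)}.$$

For small $c_1$ this outweighs the contribution of $v\notin\mathbf Zv^0$.

*Case $\lambda\ge1$.* Let $v'$ be an independent copy of $v$. For $i<j$, choose a $Q$-orthonormal basis $a,a'$ of the span of the $i$th and $j$th unit vectors. Then

$$|v_iv'_j-v_jv'_i|\le\sqrt\theta\,\big|(a\cdot v)(a'\cdot v')-(a'\cdot v)(a\cdot v')\big|.$$

If the integer on the left is nonzero, one of the four inner products has square at least $1/(2\sqrt\theta)$. By (6), $v$ and $v'$ are therefore linearly independent with probability at most $4k^2e^{-1/(4\sqrt\theta)}\le0.1$.

The nonzero points on any one line through the origin have probability at most $2\sum_{l\ge1}e^{-\pi^2l^2/2}<0.02$. Hence $\Pr[v\ne0]^2\le0.12$. So $\Pr[v=0]>\frac12$, and the expectation in (5) is positive. □

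### 4.2 Which Signs Interact

Fix a nonzero $s\in\mathbf F[z]$ of degree at most $t$ and a regular $\tau\in(0,\epsilon)^t$. Write $\xi^*=\xi_s(\tau)$ and $J=J_s(\tau)$. We say that a statement holds *near $\xi^*$* if, for some neighborhood $W$ of $\xi^*$ and all large $L$, it holds at every $z\in\operatorname{supp}\nu_L$ with $\Lambda(z)\in W$. Such points exist because $h_s(\xi^*)>-\infty$.

Let $a_1<\dots<a_r$ be the distinct positive coordinates of $\xi^*$, and let $a_0=0$. Index $i$ has *level* $m$ if $\xi^*_i=a_m$. For each $m\ge1$ choose one form $u_m$ of level $m$. The *free variables* are the forms of level 0, together with the ratios $\ell_i/u_m$ for the other forms $\ell_i$ of each level $m\ge1$.

The signs of the $u_m$ and of the free variables determine the signs of all the $\ell_i$. Thus each setting $\beta$ of the free signs turns $f$ into a function $f_\beta$ of the $r$ signs of the $u_m$. We need three terms.

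- Two levels *interact* in $f_\beta$ if, for some setting of the other inputs, the four values obtained by varying these two have product $-1$.
- Two levels are *joined* if they are the levels of the two coordinates of some crease.
- The setting $\beta$ is *tame* if all levels that interact in $f_\beta$ are joined.

**Lemma 4.** *We have $r\le k$, and near $\xi^*$ the free signs are tame.*

*Proof.* Let $E_m$ be the intersection of the hyperplanes of level at least $m$, with $E_{r+1}=\mathbf R^k$. For $m\ge1$ this flat is nonempty, since its defining forms can be made simultaneously arbitrarily small.

Let $\eta$ be less than a third of every gap $a_{m+1}-a_m$, and take $z$ with $\|\Lambda(z)-\xi^*\|_\infty<\eta$. Let $z_m$ be the orthogonal projection of $z$ onto $E_m$, and let $v_m=z_{m+1}-z_m$. Then $\|v_m\|=O(e^{-(a_m-\eta)L})$. For $\lambda\in[-1,1]^r$ put $z(\lambda)=z_1+\sum_m\lambda_mv_m$.

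A form $\ell_i$ of level $m\ge1$ vanishes at $z_1,\dots,z_m$. So $\ell_i(z(\lambda))$ does not depend on $\lambda_1,\dots,\lambda_{m-1}$. The vectors $v_{m+1},\dots,v_r$ have length $o(|\ell_i(z)|)$. Therefore

$$\ell_i(z(\lambda))=(\lambda_m+o(1))\,\ell_i(z), \tag{7}$$

and this also holds at level 0 with $\lambda_0=1$. The matrix of the linear parts of the $u_m$ evaluated on the $v_{m'}$ is thus triangular with nonzero diagonal. So the $v_m$ are independent and $r\le k$. Moreover, if $\beta$ is the free sign vector of $z$, the values of $f_\beta$ are the labels of the points $z(\lambda)$ with $\lambda\in\{\pm1\}^r$.

Suppose that $m<m'$ interact in $f_\beta$. Varying $\lambda_m$ and $\lambda_{m'}$ gives a parallelogram whose corner labels have product $-1$. Translate it by a tiny generic vector. By (7), only hyperplanes of levels $m$ and $m'$ meet it. Those of level $m'$ cut it in distinct segments parallel to $v_m$. These segments join the two sides $\lambda_m=\pm1$, and no hyperplane of level $m$ meets those sides.

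The label changes an odd number of times along exactly one of these two sides. Hence, for some $H_j$ of level $m'$, the label changes across $H_j$ at exactly one end of its segment. This behavior must switch at some point of the segment where other hyperplanes cross it, and all of them have level $m$.

The segment lies on a generic line of $H_j$ with direction $v_m$, and hyperplanes of level $m$ are transverse to $v_m$. So the hyperplanes crossing at that point all meet $H_j$ in the same flat $\Phi$. The point is therefore ordinary, and it witnesses the crease $(\Phi,H_j)$. The coordinates of this crease have levels $m$ and $m'$. □

### 4.3 Building a Correlated Polynomial

Let $u$ be a list of $N$ Laurent monomials in the $\ell_i$, with exponent vectors $e_1,\dots,e_N\in\mathbf Z^t$. For $m\in\mathbf R^N$ write $\tilde m=\sum_jm_je_j$ and $J^u(m)=J(\tilde m)$.

**Lemma 5.** *Suppose that near $\xi^*$ we have $c=\prod_{b=1}^BF_b(\operatorname{sign}u^{(b)})$, where the $F_b$ are Boolean functions and each matrix $B\cdot J^{u^{(b)}}$ is thin. Then (1) fails.*

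*Proof.* Choose $Q_b\succ BJ^{u^{(b)}}$ by Lemma 3. Let $u$ be the concatenation of the lists and let $Q=\bigoplus_bQ_b$. By Cauchy–Schwarz, $Q\succ J^u$. Rescale each $u_j$ by the positive constant $e^{Le_j\cdot\xi^*}$, so that $|u^m|=e^{-L\tilde m\cdot(\Lambda-\xi^*)}$. The product of the $B$ theta series has the form

$$\Theta=\sum_m\gamma_me^{-Q(m)/2}u^m,\qquad|\gamma_m|\le1,$$

and near $\xi^*$ it satisfies $c\,\Theta\ge c_0$ for a constant $c_0>0$.

Let $\Theta_\eta$ be the sum restricted to $\|m\|\le\eta L$, and put

$$P=s^n\prod_i\ell_i^{\,2\lfloor\tau_iL/2\rfloor},\qquad q=P\,\Theta_\eta.$$

Every $\tau_i$ is positive, so $q$ is a polynomial when $\eta$ is small. Its degree is at most $(2\epsilon t+O(\eta))L\le\kappa L$, and $\|q\|\le e^{O(L^2)}$.

The nonnegative measure $\mu_L=e^{-L^2\Gamma_s(\tau)}P\,\nu_L$ has rate function $h(\xi)=h_s(\xi)-\tau\cdot\xi-\Gamma_s(\tau)$. This is zero at $\xi^*$ and negative elsewhere. For every $\xi$ and every $a\in\mathbf R^N$,

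$$h(\xi)-\tilde a\cdot(\xi-\xi^*)-\tfrac12Q(a)\ \le\ \Gamma_s(\tau+\tilde a)-\Gamma_s(\tau)+\tilde a\cdot\xi^*-\tfrac12Q(a).$$

The right side is $\frac12(J^u(a)-Q(a))+o(\|a\|^2)$. Fix $\eta$ so small that it is negative for $0<\|a\|\le\eta$, and define

$$\varphi(\xi)=\max_{\|a\|\le\eta}\big(-\tilde a\cdot(\xi-\xi^*)-\tfrac12Q(a)\big).$$

Then $h+\varphi<0$ away from $\xi^*$. Also $|\Theta_\eta|\le L^{O(1)}e^{L^2\varphi(\Lambda)}$. For any open neighborhood $W$ of $\xi^*$, Fact 1 now gives

$$\int_{\Lambda\notin W}|\Theta_\eta|\,d\mu_L\le e^{-\Omega(L^2)}.$$

Choose $W$ so small that $|u^m|\le e^{Q(m)/4}$ whenever $\Lambda\in W$ and $\|m\|>\eta L$. The omitted tail of $\Theta$ is then $o(1)$ on $\{\Lambda\in W\}$. After shrinking $W$ if necessary, $c\,\Theta_\eta\ge c_0/2$ on this set. It has $\mu_L$-measure at least $e^{-o(L^2)}$. Hence $\int cq\,d\nu_L\ge e^{-O(L^2)}\|q\|$, contrary to (1). □

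## 5 Lower Bounds from Amoebas

In this section all creases are visible. Suppose that, for infinitely many $L$, a polynomial $p=p_L$ of degree at most $\kappa L$ has the sign of $c$ at every point of the unit ball that is at distance at least $e^{-L}$ from all the $H_i$. Normalize so that $\|p\|=1$.

Choose a generic linear map $z\mapsto z'\in\mathbf R^{k-2}$. For each crease $\chi$, the functions $(x,y,z')$ are affine coordinates, and we write $p=\sum_\alpha p_\alpha(z')x^{\alpha_1}y^{\alpha_2}$. The functions

$$w\mapsto L^{-2}\max_\alpha\big(\ln\|p_\alpha\|-L\alpha\cdot w\big)$$

are convex, $\kappa$-Lipschitz, and $o(1)$ at the origin. Along a subsequence they converge locally uniformly, for every $\chi$, to a convex function $U_\chi$.

The Remez inequality of [5] states that a polynomial $g$ of degree $d$, on a convex body $K\subset\mathbf R^j$, satisfies

$$\sup_K|g|\le\big(4j\operatorname{vol}K/\operatorname{vol}E\big)^d\sup_E|g|$$

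for each $E\subset K$ of positive volume. So on a fixed ball, each nonzero $p_\alpha$ satisfies $\ln|p_\alpha(z')|=\ln\|p_\alpha\|+O(L\ln L)$ outside a set of relative volume $L^{-4}$. There are $O(L^2)$ indices $\alpha$. By Borel–Cantelli, almost every $z'$ is *typical*, meaning that for all $\chi$,

$$\ln\max_\alpha\big|p_\alpha(z')x^{\alpha_1}y^{\alpha_2}\big|=L^2U_\chi(w)+o(L^2). \tag{8}$$

Here $x,y$ are complex, $|x|=e^{-Lw_1}$, $|y|=e^{-Lw_2}$, and the error is locally uniform in $w$. (For $k=2$ this is immediate.) Thus almost every two-dimensional slice sees every $U_\chi$, even a slice that contains no witness.

Let $T=\{w:0<w_1<w_2<1\}$.

**Lemma 6.** *On $T$, the measure $\mathrm{MA}(U_\chi)$ is at least $\pi^{-2}$ times Lebesgue measure.*

*Proof.* The witnesses in the open ball form a nonempty open subset of $\Phi$. Choose one with typical $z'$ and restrict $p$ to its slice. Let $w$ lie in a compact subset of $T$, and put $x=e^{-Lw_1}$, $y=e^{-Lw_2}$. For large $L$, the four values $p(\pm x,\pm y)$ have negative product.

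It follows that $p$ has a zero on the complex torus through these four points. Otherwise the number of roots of $p(xe^{i\phi},\cdot)$ in the disc of radius $y$ would not depend on $\phi$. At $\phi=0$ and $\phi=\pi$ this polynomial is real, and the parity of that number determines the sign of the product of its values at $\pm y$. The product of all four values would then be positive.

The *amoeba* of $p$ is the image of its zeros in $(\mathbf C\setminus\{0\})^2$ under $(\ln|x|,\ln|y|)$. We have shown that it contains $-Lw$. The *Ronkin function* $N_p(a)$ is the average of $\ln|p|$ over the torus $|x|=e^{a_1}$, $|y|=e^{a_2}$. It is convex. Passare and Rullgård proved that on the amoeba, $\mathrm{MA}(N_p)$ is at least $\pi^{-2}$ times Lebesgue measure ([18]; see [14, Corollary 2]).

This bound is unchanged by passing to $L^{-2}N_p(-Lw)$. By Mahler's coefficient inequalities, $N_p$ differs from the logarithm of the largest term of $p$ by $O(\deg p)$. So the rescaled functions converge to $U_\chi$ by (8), and weak continuity completes the proof. □

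**Lemma 7.** $\kappa^2\ge R/\pi^2$.

*Proof.* Fix a typical slice in which the flats of the creases cut distinct ordinary points $v_\Phi$. We work in its complexification $\mathbf C^2$. For small $\gamma,\delta>0$ let

$$T_\gamma=\{w\in T:w_1>\gamma,\ w_2-w_1>\gamma\},\qquad O_\chi=\{w\in T_\gamma:\operatorname{diam}\partial U_\chi(w)<\delta\}.$$

The set $O_\chi$ is open and has full measure in $T_\gamma$. Let $\Omega_\chi\subset\mathbf C^2$ be the set of points whose vector $w$, in the coordinates of $\chi$, lies in $O_\chi$.

*Separating the creases.* Choose an affine form $m_\Phi$ on the slice that vanishes at $v_\Phi$ and at no other $v_{\Phi'}$. For $\chi=(\Phi,H_j)$ put

$$g_\chi=\prod_{l\ne j}\ell_l\prod_{\Phi'\ne\Phi}m_{\Phi'}.$$

On $\Omega_\chi$, each $|\ell_l|$ with $l\ne j$ is comparable to $|x|$ or to 1. So $|g_\chi|$ is comparable to $|x|^{n_\chi}$ for an integer $n_\chi$. For another crease $\chi'=(\Phi',H_{j'})$, on $\Omega_\chi$ we have

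$$|g_{\chi'}/g_\chi|=|\ell_j/\ell_{j'}|\cdot|m_\Phi/m_{\Phi'}|=O(e^{-\gamma L}). \tag{9}$$

Indeed, the first factor is 1 or $O(|y/x|)$, the second is 1 or $O(|x|)$, and they are not both 1. In particular, the sets $\Omega_\chi$ are disjoint for large $L$.

*A global potential.* Let $K=\lceil2\delta L\rceil$ and $A=\lceil2K/\gamma\rceil$. In the coordinates of $\chi$, put $p_{\chi,a,b}=(x\partial_x)^a(y\partial_y)^bp$. Define

$$\psi=\tfrac12\ln\Big(e^{-L^3}+\sum_\chi\sum_{0\le a,b\le K}\big|g_\chi^A\,p_{\chi,a,b}\big|^2\Big).$$

We claim that on $\Omega_\chi$, locally uniformly in $w\in O_\chi$,

$$\psi=An_\chi\ln|x|+L^2U_\chi(w)+o(L^2). \tag{10}$$

For the upper estimate, consider the sum of the absolute values of the terms of a polynomial in the coordinates of $\chi$. Applying $x\partial_x$ or $y\partial_y$ multiplies this sum by $O(L)$. The operators belonging to $\chi'$ are vector fields with affine coefficients, and $e^{-L}\le|x|,|y|\le1$, so each of them multiplies it by $O(Le^L)$. The extra factor of at most $e^{2KL}$ is cancelled by the $A$th power of (9). All other factors are $e^{O(L\ln L)}$, so (8) gives the upper estimate.

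For the lower estimate, let $w$ range over a compact subset of $O_\chi$, and let $\alpha^0$ index the largest term of $p$. There is $\beta>0$ such that, for large $L$, every term with $\|\alpha-\alpha^0\|\ge\delta L$ is at most $e^{-\beta L^2}$ times the largest. Otherwise, limits of $-\alpha/L$ and $-\alpha^0/L$ would give two subgradients of $U_\chi$ at a point of $O_\chi$ that are at least $\delta$ apart.

Now apply to $p$ the operator

$$\prod_{0<|i-\alpha^0_1|\le\delta L}(x\partial_x-i)\prod_{0<|j-\alpha^0_2|\le\delta L}(y\partial_y-j),$$

where $i,j$ are integers. It multiplies the largest term by a nonzero integer, and it kills the other terms within distance $\delta L$. It multiplies the remaining terms by at most $e^{O(L\ln L)}$, so they stay negligible. The result is a combination of the $p_{\chi,a,b}$ with coefficients at most $e^{O(L\ln L)}$. Hence some $|p_{\chi,a,b}|$ is at least $e^{L^2U_\chi(w)-o(L^2)}$, which proves (10).

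*Counting mass.* Write $dd^c=\frac i\pi\partial\bar\partial$. We use two standard facts about plurisubharmonic functions [11, Chapters 3 and 5].

- A continuous one on $\mathbf C^2$ that is at most $d\ln(1+\|z\|)+O(1)$ satisfies $\int(dd^c\psi)^2\le d^2$.
- The measure $(dd^c\psi)^2$ is weakly continuous under locally uniform convergence of continuous plurisubharmonic functions.

Our $\psi$ is smooth and plurisubharmonic, and the first fact applies with $d=\kappa L+(t+R)A$.

Substitute $x=e^{-L\zeta_1}$, $y=e^{-L\zeta_2}$ in $L^{-2}(\psi-An_\chi\ln|x|)$. The subtracted term is pluriharmonic. By (10), the result converges locally uniformly to $U_\chi(\operatorname{Re}\zeta)$ on $O_\chi+i(0,2\pi)^2$.

The complex Monge–Ampère mass of this limit on that domain is $2\,\mathrm{MA}(U_\chi)(O_\chi)$. For smooth convex functions this is a direct computation, and it extends by approximation. The substitution is at most $L^2$-to-one, and the factor $L^{-2}$ scales mass by $L^{-4}$. With Lemma 6 we obtain

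$$\liminf L^{-2}\int_{\Omega_\chi}(dd^c\psi)^2\ \ge\ 2\,\mathrm{MA}(U_\chi)(O_\chi)\ \ge\ 2\operatorname{area}(T_\gamma)/\pi^2.$$

Summing over the disjoint sets $\Omega_\chi$ gives

$$\big(\kappa+4(t+R)\delta/\gamma\big)^2\ge2R\operatorname{area}(T_\gamma)/\pi^2.$$

Let $\delta\to0$ and then $\gamma\to0$. □

## 6 The Main Results

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $c$ be any Boolean function of $t$ halfspaces over $\mathbf R^k$ with $R\ge1$ creases. For all sufficiently small $\rho$,*

$$\deg(c,\rho)\le C\,\min\{k^2\sqrt R,\ t\}\,\ln k\,\ln\frac1\rho.$$

*If $c$ is an intersection of halfspaces, $k^2$ can be replaced by $k$. These degrees are achieved with PTF margin $\rho^{O(\log1/\rho)}$, where the implied constant depends on $c$.*

*Proof.* We first show that (1) is impossible when $\kappa$ is a large absolute constant times any of the three stated coefficients.

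Use the notation of Section 4.2. By (R2), the exponent vectors of the free variables lie in the kernel of $J$. Let $G$ be the $r\times r$ principal submatrix of $J$ belonging to $u_1,\dots,u_r$, and recall that $r\le k$. By (R2) again, if a crease $\chi$ joins levels $m$ and $m'$, then $\Delta_{mm'}(G)=\Delta_\chi(J)$.

*The coefficient $t\ln k$.* Choose $s,\tau$ by Lemma 2. Every principal $2\times2$ minor of $G$ is at most $(18t/\kappa)^2<\theta$. Apply Lemma 5 with $B=1$, using the list of all the $u_m$ and all the free variables.

For the other two coefficients, choose $s,\tau$ by Lemma 1. Joined levels then have minor at most $\Delta=9k^2R/\kappa^2$.

*Intersections.* Here $\kappa$ is large enough that $\Delta<\theta$. If all pairs of levels are joined, apply Lemma 5 as before. Otherwise, note that each $f_\beta$ takes the value 1 at most once, and that if it takes this value then all pairs of levels interact. So every tame $f_\beta$ is identically $-1$. By Lemma 4, $c=-1$ near $\xi^*$, and Lemma 5 applies with the empty list.

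*Arbitrary functions.* Here $\kappa$ is large enough that $4k^2\Delta<\theta$. If $r=0$, use the list of free variables. Otherwise, write $G$ as the Gram matrix of vectors $b_1,\dots,b_r$. Let $N_m$ consist of $m$ and all levels $j$ joined to $m$ with $\|b_j\|\le\|b_m\|$.

For $j,j'\in N_m$, write $b_j=\lambda b_m+b_j^\perp$ with $|\lambda|\le1$ and $b_j^\perp\perp b_m$. Then

$$\|b_j\wedge b_{j'}\|\le\|b_m\wedge b_{j'}\|+\|b_j^\perp\|\,\|b_m\|\le2\sqrt\Delta.$$

So all principal $2\times2$ minors within $N_m$ are at most $4\Delta$.

For tame $\beta$, expand $f_\beta$ as a multilinear polynomial over $\mathrm{GF}(2)$. Two levels occurring in a common monomial interact, and so are joined. Assign each nonconstant monomial to a level in it with the longest vector $b_m$, and assign the constant term to level 1. This writes $f_\beta=\prod_{m=1}^rF_m$, where $F_m$ depends only on $\beta$ and the signs indexed by $N_m$. For other $\beta$, set every $F_m=1$.

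By Lemma 4, this product equals $c$ near $\xi^*$. Lemma 5 applies with $B=r$, since $4r^2\Delta<\theta$.

*From distributions to a PTF.* By the minimax theorem, for polynomials of degree at most $\kappa L$,

$$\max_{\|p\|\le1}\ \min_{z\in Y_L}c(z)p(z)=\min_\nu\ \max_{\|q\|\le1}\int cq\,d\nu.$$

Since (1) is impossible, this value is at least $e^{-O(L^2)}$ for all large $L$. Let $p$ attain it for $L=\lceil2\ln\frac1\rho\rceil$.

Define $\bar p(z)$ to be the average of $p$ over the axis-parallel cube $S_z$ of diameter $\rho$ centered at $z$. Then $\deg\bar p\le\kappa L$ and $\|\bar p\|\le e^{O(L)}$. If $z\in X_\rho$, then $c$ is constant on $S_z$, and all but an $O(\rho)$ fraction of $S_z$ lies in $Y_L$.

By Markov's inequality for derivatives, $|p|\ge\frac12\max_{S_z}|p|$ on a subcube of relative volume $\Omega(L^{-2k})$. Therefore

$$c(z)\bar p(z)\ \ge\ \big(\Omega(L^{-2k})-O(\rho)\big)\max_{S_z}|p|\ \ge\ e^{-O(L^2)}.$$

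So $\bar p$ has the claimed degree and PTF margin. □

**Theorem 2.** *If $c$ has $R$ creases, all visible, then $\deg(c,\rho)\ge(\sqrt R/\pi-o(1))\ln\frac1\rho$.*

*Proof.* Otherwise, taking $L=\lfloor\ln\frac1\rho\rfloor$, the hypothesis of Section 5 would hold for some $\kappa<\sqrt R/\pi$. This contradicts Lemma 7. □

**Corollary 1.** *The following hold once $\rho$ is small enough in terms of the concept, with implied constants depending only on $k$.*

1. *Every polytope with $t$ facets inside the open unit ball of $\mathbf R^3$ has degree $\Theta(\sqrt t\log\frac1\rho)$.*
2. *Every function of $t$ halfspaces has degree $O(t\log\frac1\rho)$. For large $t$, this order is attained by an intersection when $k\ge4$, and by some function when $k\ge2$.*

*Proof.* A three-dimensional polytope with $t$ facets has between $3t/2$ and $3t-6$ edges. For $k\ge4$, the dual of a cyclic polytope with $t$ vertices has $\binom t2$ ridges. For $k\ge2$, take two transverse families of $\lfloor t/2\rfloor$ parallel hyperplanes that cross inside the ball, and let $c$ be the AND of their two parities. Every crossing gives two creases, so $R=2\lfloor t/2\rfloor^2$. Now apply Theorems 1 and 2. (If $R=0$, the averaging step of Theorem 1 applied to a product of the $\ell_i$ gives degree at most $t$.) □

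## 7 Discussion

**Is the Dependence on the Dimension Necessary?** Some power of $k$ is needed. Let $k=2m$, and let $c$ be the parity of $m$ quadrants on disjoint pairs of coordinates, so that $R=2m$. By Theorem 2 and duality, one quadrant has a distribution under which its label is orthogonal to all polynomials of degree below $(\sqrt2/\pi-o(1))\ln\frac1\rho$.

As in the XOR lemma of [17], the product of $m$ rescaled copies has this property with $m$ times the degree. So the ratio of $\deg(c,\rho)$ to $\sqrt R\ln\frac1\rho$ can be $\Omega(\sqrt k)$. We do not know where its worst case lies between $\sqrt k$ and $k^2\log k$.

**Consequences for Kernel Methods.** For a given concept and small $\rho$, our theorems determine the least degree of a polynomial kernel that separates all data with margin $\rho$, up to a factor depending on $k$. By the PTF margin bound and [12, Lemma 5], kernel Perceptron with the degree of Theorem 1 makes $(1/\rho)^{O(\log1/\rho)}$ mistakes. The constant in this exponent depends on the concept, so we do not claim a better worst-case learning time.

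**Future Work.** Both proofs use compactness, and they do not say how small $\rho$ must be. An estimate valid at every margin would need an additive term, as parities show. It would be interesting to know whether degree $O_k(t+\sqrt R\log\frac1\rho)$ always suffices.

## References

[1] J. Alman, S. Patel, and R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

[2] W. Banaszczyk. Inequalities for convex bodies and polar reciprocal lattices in $\mathbf R^n$. *Discrete & Computational Geometry*, 13, 1995.

[3] B. Barak, P. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *Proceedings of STOC*, 2017.

[4] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50, 1995.

[5] Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR–Izvestiya*, 7, 1973.

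[6] M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bulletin de la Société Mathématique de France*, 117, 1989.

[7] M. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the AMS*, 27, 1992.

[8] J.-P. Demailly. Regularization of closed positive currents and intersection theory. *Journal of Algebraic Geometry*, 1, 1992.

[9] L.-A. Gottlieb, E. Kaufman, A. Kontorovich, and G. Nivasch. Learning convex polyhedra with margin. arXiv:1805.09719, 2018.

[10] M. Grötschel and M. Henk. The representation of polyhedra by polynomial inequalities. *Discrete & Computational Geometry*, 29, 2003.

[11] M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.

[12] A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. In *Proceedings of COLT*, 2004.

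[13] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

[14] G. Mikhalkin and H. Rullgård. Amoebas of maximal area. arXiv:math/0010087, 2000.

[15] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[16] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

[17] R. O'Donnell and R. Servedio. New degree bounds for polynomial threshold functions. In *Proceedings of STOC*, 2003.

[18] M. Passare and H. Rullgård. Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope. *Duke Mathematical Journal*, 121, 2004.

[19] S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

[20] A. Sherstov. The intersection of two halfspaces has high threshold degree. arXiv:0910.1862, 2009.

[21] A. Sherstov. Breaking the Minsky–Papert barrier for constant-depth circuits. In *Proceedings of STOC*, 2014.

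## A Proof of Fact 1

Fix a countable base of open sets. Along a diagonal subsequence, $L^{-2}\ln\mu_L(W)$ converges in $[-\infty,\infty)$ for each basic set $W$. Let $h(\xi)$ be the infimum of these limits over the basic sets containing $\xi$. Then $h$ is upper semicontinuous, and both formulas for it follow by monotonicity.

Now let $b>\max_Z(h+\varphi)$. Each point of $Z$ has a basic neighborhood $W$ with $\sup_W\varphi+\lim L^{-2}\ln\mu_L(W)<b$. Finitely many of these cover $Z$, so the integral over $Z$ is $O(e^{bL^2})$. □
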